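# Repairing a Class of Classifiers Takes No More Data than Auditing It

Claude

*Autonomous unpublished manuscript*

## Abstract

A preprocessor can reduce the disparate impact of a classifier by editing the inputs of a protected group. To be useful, it must work on new individuals, keep working when the classifier is replaced, and edit as little as possible. In this paper, we determine how much data this requires. For every class of classifiers, the minimax error of restoring statistical parity is within constant factors of the error of auditing the class. For VC dimension $d$, $O(d/\epsilon^2)$ samples give one preprocessor that makes every classifier in the class $\epsilon$-fair, at a cost within $\epsilon$ of the cheapest exact repair. This holds for all distributions and all bounded costs.

For criteria based on error rates, the best preprocessor cannot be learned. We instead compete with the best bounded reweighting of the population under the least favorable outcome model that fits the data. This takes $\widetilde O(d/\epsilon^2)$ labels, which is nearly optimal, and polynomially many unlabeled samples. We also obtain a test for irreconcilable differences and a way to score joint proxies.

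## 1. Introduction

A model is said to have *disparate impact* if it treats groups defined by attributes such as race or gender unequally. Well-known cases include recidivism scores (Angwin et al., 2016) and face analysis (Buolamwini and Gebru, 2018).

Users who cannot retrain a model can still change what it sees. Wang, Ustun and Calmon (2018, 2019) proposed finding a *counterfactual distribution* of inputs under which the disparity vanishes, and then transporting the minority group to it. Other methods also repair data by transport (Feldman et al., 2015; Calmon et al., 2017; Gordaliza et al., 2019). Two obstacles stand between these methods and a guarantee in deployment:

- A transport plan only says how to edit the training points. With many features, almost every applicant is new, and estimating a transport map suffers from the curse of dimensionality (Nietert and Goldfeld, 2025; Balakrishnan, 2026).
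- The downstream model may be updated or refit to the edited data, so the repair should hold for a whole class of classifiers.

In this paper, we show that neither obstacle costs more data than it takes to *measure* disparity over the class. The usual argument by uniform convergence over preprocessors is unavailable, because we compete with all of them and assume no regularity of the cost. Our method edits each new individual by placing them in a random half of the training sample and repairing that batch.

Our contributions are as follows.

1. We turn any method for repairing a batch into a preprocessor with nearly the same behavior on the population (Proposition 1).
2. We obtain a near-optimal preprocessor for any convex Lipschitz objective (Theorem 1). For statistical parity, we determine the minimax error for every class and every sample size, up to absolute constants (Theorem 2).
3. We repair false positive, false negative and related rates with a nearly optimal number of labels, without assuming a model for the outcome (Theorem 3, Proposition 2).
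4. We apply these results to minimum-cost repair, hypothesis testing and proxy identification (Section 4).

The closest guarantee we know is that of Agrawal and Devanur (2015), which covers finitely many constraints. Our use of half-samples is related to recent work on robust learning (Montasser, 2026; Hanneke and Shaeiri, 2026). Section 5 gives the details.

## 2. Framework

### Preliminaries

Each individual has inputs $X\in\mathcal X$ and an outcome $Y\in\{0,1\}$. The inputs follow $P_0$ in the minority group and $P_1$ in the majority group. Let $\mathcal H$ be a class of classifiers $h:\mathcal X\to[0,1]$. For a signed measure $Q$, write $Qh=\int h\,dQ$ and $\|Q\|_{\mathcal H}=\sup_{h\in\mathcal H}|Qh|$.

Each input $x$ has a nonempty set $\mathcal A(x)\subseteq\mathcal X$ of permitted edits, and each edit has a cost $c(x,\tilde x)\in[0,1]$. Both are known and arbitrary. A *preprocessor* is a Markov kernel $T$ with $T(\mathcal A(x)\mid x)=1$. Given $X\sim P_0$ and $\tilde X\sim T(\cdot\mid X)$, let $Q_T$ be the law of $\tilde X$, and set
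$$\mathsf{cost}(T)=\mathbb E\,c(X,\tilde X),\qquad \mathsf{gap}(T)=\|Q_T-P_1\|_{\mathcal H}.$$

We take function classes to be countable, and assume that the optimization problems below have measurable approximate solutions. The latter is automatic for countable $\mathcal X$. No bound depends on $|\mathcal X|$.

### Discrimination Metrics

**Definition 1.** Let $\mathcal G$ be a class of *statistics* $g:\mathcal X^2\to[0,1]$. The *profile* of $T$ is $\mu(T)=(\mathbb E\,g(X,\tilde X))_{g\in\mathcal G}$. An *objective* is a function $\mathsf M:[0,1]^{\mathcal G}\to\mathbb R$ that is a supremum of affine maps $u\mapsto\langle\theta,u\rangle+b$, where each $\theta$ has finite support and $\|\theta\|_1\le1$.

Objectives are convex and 1-Lipschitz in $\|\cdot\|_\infty$. The main example uses the statistics $c(x,\tilde x)$ and $h(\tilde x)$, with $\mathsf M=\max\{\mathsf{cost}-b,\ \mathsf{gap}-\tau\}$ for a budget $b$ and a tolerance $\tau$.

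Other metrics involve the outcome, which a preprocessor neither sees nor changes. For binary classifiers, they are functions of $\mathsf{TP}_h=\mathbb E[Yh(\tilde X)]$ and $\mathsf{FP}_h=\mathbb E[(1-Y)h(\tilde X)]$.

| Criterion | Quantity that vanishes at parity |
|---|---|
| False negative rate | $\mathsf{TP}_h-\pi(1-\mathrm{FNR}_1(h))$ |
| False positive rate | $\mathsf{FP}_h-(1-\pi)\mathrm{FPR}_1(h)$ |
| False discovery rate | $(1-\mathrm{FDR}_1(h))\mathsf{FP}_h-\mathrm{FDR}_1(h)\mathsf{TP}_h$ |
| Calibration error | $\frac12(\pi-\mathsf{TP}_h+\mathsf{FP}_h-\mathrm{CAL}_1(h))$ |

*Table 1: The outcome-dependent criteria of Wang et al. (2018), with denominators cleared. Here $\pi$ is the minority base rate, and the subscript 1 denotes the majority value. In each row, the supremum over $h$ of the absolute value is an objective.*

Constants such as $P_1h$ must be estimated. Replacing $\mathsf M$ by an objective that is uniformly within $\xi$ of it adds $2\xi$ to our upper bounds.

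### Counterfactual Distributions

**Definition 2.** The *optimal value* is $\mathsf M^*=\inf_T\mathsf M(\mu(T))$, where $T$ ranges over all preprocessors.

The law $Q_T$ of a near-optimal $T$ plays the role of the counterfactual distribution. Representing it by resampled training points, as Wang et al. do, can require exponentially many of them.

**Example 1.** Let $P_0$ be uniform on $\{0,1\}^D$ and let $P_1$ be uniform on $\{x:x_1=1\}$. Let $\mathcal H$ be the linear classifiers, and let the cost be the fraction of features changed. Setting $x_1$ to 1 gives gap zero at cost $1/(2D)$.

Now suppose $T$ either leaves an input unchanged or sends it to one of $k$ stored points. To achieve gap $1/4$ for $h(x)=x_1$, it must edit a quarter of the population. By Hoeffding's inequality, at most a fraction $ke^{-D/8}$ lies within Hamming distance $D/4$ of a stored point. Hence $\mathsf{cost}(T)\ge1/32$ unless $k>e^{D/8}/8$.

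### Audit Error

**Definition 3.** The *audit error* of a function class $\mathcal G$ is
$$\alpha_m(\mathcal G)=\sup_Q\ \mathbb E\,\|\widehat Q_m-Q\|_{\mathcal G},$$
where $\widehat Q_m$ is the empirical distribution of $m$ independent draws from $Q$.

For a binary class of VC dimension $d\ge2$, it is standard that $\alpha_m\asymp\min\{1,\sqrt{d/m}\}$.

## 3. Methodology

We first build a preprocessor from a batch method and show that it is minimax optimal. We then use it inside a descent procedure for the metrics in Table 1. All proofs are in Appendix A.

### Batch Methods

A *plan* for inputs $x_1,\dots,x_m$ is a list $\kappa$ of distributions $\kappa_j$ on $\mathcal A(x_j)$. Write $g(x,\kappa_j)=\int g(x,\tilde x)\,d\kappa_j(\tilde x)$. The *batch profile* is
$$\widehat\mu(\kappa)=\Big(\frac1m\sum_{j=1}^m g(x_j,\kappa_j)\Big)_{g\in\mathcal G}.$$
A *batch method* $B$ maps inputs to plans. It is *$\gamma$-optimal* if its objective value is always within $\gamma$ of the value $\widehat{\mathsf M}=\inf_\kappa\mathsf M(\widehat\mu(\kappa))$ of this convex program.

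One could try to edit a new input by adding it to the training set and running $B$. This can fail completely.

**Example 2.** Suppose that each input may be edited into any *signature*, meaning a sorted list of $m-1$ inputs, and that $P_1$ gives signatures no mass. Let $\mathcal H$ consist of the indicators of single signatures, so that $d=1$. Sending each input to the list of the others gives batch gap $1/m$ when the inputs are distinct. However, every new individual added to a fixed training set receives the same signature, so the population gap is 1.

Subsampling removes this problem for every batch method.

> **Algorithm 1** Half-Sample Repair
>
> **Input:** a batch method $B$ for $m$ inputs; a sample $X_1,\dots,X_{2m-1}$ from $P_0$; a new input $x$
>
> 1. Draw $m-1$ sample points without replacement, in random order.
> 2. Insert $x$ at a uniformly random position $j\in\{1,\dots,m\}$.
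> 3. Run $B$ on the resulting list to obtain a plan $\kappa$.
>
> **Return:** $\tilde x\sim\kappa_j$

For a fixed sample, Algorithm 1 defines a preprocessor $T_B$. The probabilities and expectations below are over the sample.

### Generalization Bounds

Let $\bar\mu$ be the batch profile of $B$, averaged over all ordered $m$-tuples of distinct sample indices.

**Proposition 1.** *For every $B$ and $\mathcal G$, each coordinate of $\mu(T_B)-\bar\mu$ has mean zero. Moreover, $\Delta=\|\mu(T_B)-\bar\mu\|_\infty$ satisfies*
$$\mathbb E\Delta\le\alpha_m(\mathcal G),\qquad \mathbb Ee^{t\Delta}\le\exp\Big(t\alpha_m(\mathcal G)+\frac{t^2}{8m}\Big)\quad\text{for all }t\ge0.\tag{1}$$

The reason is an exact identity: the average performance of $B$ on its own batches equals an average of holdout estimates for Algorithm 1. No stability of $B$ is needed, and $B$ need not know $\mathcal G$.

**Theorem 1.** *Let $B$ be $\gamma$-optimal for an objective $\mathsf M$. For every $P_0$, with probability at least $1-\delta$,*
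$$\mathsf M(\mu(T_B))\le\mathsf M^*+\gamma+2\alpha_m(\mathcal G)+\sqrt{2\log(1/\delta)/m}.$$

To state a converse, let $\mathsf L=\mathsf{cost}+\mathsf{gap}$. Define the minimax error of repair from $n$ samples of each group by
$$\mathcal R_n(\mathcal H)=\sup_{\mathcal A,c}\ \inf_{\widehat T}\ \sup_{P_0,P_1}\Big(\mathbb E\,\mathsf L(\widehat T)-\inf_T\mathsf L(T)\Big).$$
For lower bounds, we let the inputs include a tag that the classifiers ignore. This does not change $\alpha_n(\mathcal H)$.

**Theorem 2.** *For every class $\mathcal H$ and every $n\ge1$,*
$$\tfrac18\,\alpha_n(\mathcal H)\ \le\ \mathcal R_n(\mathcal H)\ \le\ 6\,\alpha_n(\mathcal H).$$
*The lower bound holds even if $P_1$ is known.*

In particular, a binary class can be repaired without distributional assumptions if and only if its VC dimension is finite.

### Metrics That Depend on Outcomes

Let $\eta(x)=\Pr(Y=1\mid X=x)$ in the minority group. For any *outcome model* $r:\mathcal X\to[0,1]$, let $\mu(T;r)$ be the profile of the statistics
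$$c(x,\tilde x),\qquad r(x)h(\tilde x),\qquad (1-r(x))h(\tilde x),\qquad h\in\mathcal H.$$
The objectives in Table 1 are functions of $\mu(T;\eta)$. Since $\eta$ is unknown, one cannot always compete with the best preprocessor.

**Example 3.** Let both groups be uniform on $\{1,\dots,2n\}\times\{\pm1\}$, and let $h(i,s)=\mathbb 1[s=1]$. Let $Y=h(X)$ in the majority. In the minority, let $Y=\mathbb 1[s=\sigma_i]$ for independent random signs $\sigma_i$. The edit $(i,s)\mapsto(i,\sigma_is)$ removes all errors. But $n$ labels leave half of the signs unseen, so any learned repair has expected minority error at least $1/4$.

We therefore ask to remove the disparity that is removable under *every* outcome model that fits the data. Fix a class $\mathcal F$ of tests. Call $r$ *$\epsilon$-plausible* if $|P_0((r-\eta)f)|\le\epsilon$ for all $f\in\mathcal F$.

Also fix a reference distribution $\nu$ that we can sample, such as $(P_0+P_1)/2$. Let $\mathcal T_W=\{T:Q_T\le W\nu\}$, which we assume is nonempty. These preprocessors have counterfactual distributions that reweight $\nu$ by factors of at most $W$. Define
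$$\mathsf M^+_\epsilon=\sup_{r\ \epsilon\text{-plausible}}\ \inf_{T\in\mathcal T_W}\mathsf M(\mu(T;r)).$$
The benchmark may choose a different preprocessor for each $r$.

**Theorem 3.** *Let $\mathcal H$ and $\mathcal F$ be binary classes of VC dimension at most $d$, where $d\ge1$, and let $0<\epsilon\le1/2$. Algorithm 2 uses $O(n)$ labeled samples, where*
$$n=\Theta\big(d\log(W/\epsilon)/\epsilon^2\big),$$
*and $O(n^2+nW^2)$ unlabeled samples from $P_0$ and $\nu$. For every $P_0$ and $\eta$, its output satisfies*
$$\mathbb E\,\mathsf M(\mu(\bar T;\eta))\le\mathsf M^+_\epsilon+\epsilon.$$

Thus, up to $\epsilon$, the expected disparity that remains is irreconcilable under some outcome model that the tests cannot tell from the truth.

For a concrete case, suppose that for some $T\in\mathcal T_W$ every repaired classifier $x\mapsto\mathbb E[h(\tilde X)\mid X=x]$ lies in the convex hull of $\pm\mathcal F$. Then $\|\mu(T;r)-\mu(T;\eta)\|_\infty\le\epsilon$ for every $\epsilon$-plausible $r$. The expected objective of $\bar T$ therefore exceeds that of $T$ by at most $2\epsilon$.

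**Proposition 2.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge2$, and let $\epsilon$ be below an absolute constant. The guarantee of Theorem 3 requires $\Omega(d/\epsilon^2)$ labeled samples, even if $P_0$ is known and $W=2$.*

### Recovering a Preprocessor from Labels

Online descent can handle finitely many classifiers, so we replace $\mathcal H$ by a finite cover. The difficulty is that a preprocessor may move individuals to places where the cover is inaccurate. Preventing this takes infinitely many constraints. None of them involves $Y$, so Proposition 1 can enforce them.

Let $\beta=\epsilon/12$ and $m=\lceil C(d+\log(1/\beta))/\beta^2\rceil$ for a large absolute constant $C$. We prepare the following objects.

- For each $f\in\mathcal F$, let $a_f$ be the mean of $Yf(X)$ over $m$ labeled samples.
- Draw $\lceil mW^2\rceil$ points from $\nu$, and pick one classifier for each pattern that $\mathcal H$ takes on them. Let $h^\circ$ be the representative of $h$.
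- Let $G(x,\tilde x,y)\in[0,1]^k$ list $c(x,\tilde x)$, $yh^\circ(\tilde x)$ and $(1-y)h^\circ(\tilde x)$ over all representatives.
- Let $\mathsf M^\circ:[0,1]^k\to\mathbb R$ evaluate $\mathsf M$ after giving each $h$ the coordinates of $h^\circ$.

For $\|\theta\|_1\le1$, let $B_\theta$ be a batch method that minimizes, to within $\beta$,
$$J(\kappa)=\widehat\Lambda(\kappa)+\max_{r\in[0,1]^m}\Big\{\frac1m\sum_j\langle\theta,G(x_j,\kappa_j,r_j)\rangle-\widehat\rho(r)\Big\}.\tag{2}$$
Here $\widehat\Lambda$ measures the error of the cover, and $\widehat\rho$ penalizes implausible outcomes:
$$\widehat\Lambda(\kappa)=\sup_h\frac1m\sum_j\kappa_j|h-h^\circ|,\qquad \widehat\rho(r)=\frac2\beta\Big[\sup_f\Big|\frac1m\sum_jr_jf(x_j)-a_f\Big|-2\beta\Big]_+.$$

> **Algorithm 2** Descent over Preprocessors
>
> **Initialize:** exponential weights on the $2k$ signed unit vectors of $\mathbb R^k$
>
> **For** $t=1,\dots,n$:
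> 1. Let $\theta_t$ be the weighted mean of the signed unit vectors.
> 2. Build $T_t$ by Algorithm 1, using $B_{\theta_t}$ and a fresh unlabeled sample.
> 3. Draw a labeled pair $(X_t,Y_t)$ and $\tilde X_t\sim T_t(\cdot\mid X_t)$. Set $u_t=G(X_t,\tilde X_t,Y_t)$.
> 4. Let $v_t$ minimize $\mathsf M^\circ(v)-\langle\theta_t,v\rangle$ over $[0,1]^k$.
> 5. Update the weights, giving each signed unit vector $w$ the payoff $\langle w,u_t-v_t\rangle$.
>
> **Return:** $\bar T=\frac1n\sum_tT_t$

## 4. Use Cases

### 4.1 Removing Discrimination

A user typically fixes a tolerance and wants the cheapest repair that meets it. The optimal cost need not be known in advance.

**Corollary 1.** *Let $\mathcal H$ be a binary class of VC dimension at most $d$, where $d\ge1$. Suppose that some preprocessor has gap at most $\tau$, and let $b^*$ be the infimum of the costs of such preprocessors. From $O((d+\log(1/\delta))/\epsilon^2)$ samples of each group, one can learn $T$ such that, with probability at least $1-\delta$,*
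$$\mathsf{gap}(T)\le\tau+\epsilon\qquad\text{and}\qquad\mathsf{cost}(T)\le b^*+\epsilon.$$

If all edits are permitted, we may take $\tau=0$, and $b^*$ is at most the optimal transport cost from $P_0$ to $P_1$. The guarantee covers any classifier later chosen from $\mathcal H$, including one trained on edited data. In Example 1, $O(D/\epsilon^2)$ samples suffice.

### 4.2 Understanding Discrimination

For the outcome-free objectives of Definition 1, a single batch reveals the optimal value.

**Proposition 3.** *For $m$ independent inputs from $P_0$, we have $\mathsf M^*\le\mathbb E\widehat{\mathsf M}\le\mathsf M^*+\alpha_m(\mathcal G)$. Each one-sided deviation of $\widehat{\mathsf M}$ from its mean exceeds $s=\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.*

**Testing for irreconcilable differences.** To test whether the permitted edits can achieve $\mathsf M^*\le\tau$, reject when $\widehat{\mathsf M}>\tau+\alpha_m(\mathcal G)+s$. The test has level $\delta$. It has power at least $1-\delta$ when $\mathsf M^*>\tau+\alpha_m(\mathcal G)+2s$.

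**Scoring proxies.** Score a set of features by the largest reduction in gap that can be achieved by editing only those features. This accounts for features that act as a proxy only jointly. With $D$ features, Proposition 3 and a union bound estimate all $2^D$ scores to within $\epsilon$ from $O((d+D+\log(1/\delta))/\epsilon^2)$ samples of each group.

## 5. Discussion and Related Work

### Related Work

*Repair and transport.* Out-of-sample extensions of transport repairs were proposed by de Lara et al. (2021) and Langbridge et al. (2024). Nietert and Goldfeld (2025) judge a kernel by its excess cost plus its $p$-Wasserstein distance from the target, and obtain the rate $\widetilde O(n^{-1/(D+2p)})$. Our criterion is analogous, but measures only differences that the classifiers can detect. Xian et al. (2023) give finite-sample guarantees for post-processing a single score function.

*Finitely many constraints.* Agrawal and Devanur (2015) obtain the rate $\sqrt{\log k/n}$ for $k$ statistics, and the outer loop of Algorithm 2 follows their method. Worst-case online guarantees for infinite classes depend on the Littlestone dimension, which is infinite even for thresholds (Littlestone, 1988). We know of no earlier distribution-free bound for minimum-cost repair of general VC classes.

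*Insertion and subsampling.* Solving a problem that includes the test point goes back at least to Haussler et al. (1994), and Kesselheim et al. (2014) use it for packing programs. Aden-Ali et al. (2023) convert such guarantees to high probability for a single loss. Out-of-bag evaluation is due to Breiman (1996), and averaging holdout bounds by Jensen's inequality appears in Blum et al. (1999). Montasser (2026) and Hanneke and Shaeiri (2026) show that bagging learns VC classes robustly under arbitrary perturbation sets. They learn a classifier against adversarial edits, whereas we learn the edits against all classifiers.

*Unknown outcomes.* Plausibility is the multiaccuracy condition of Hébert-Johnson et al. (2018). The minimax step in Theorem 3 is Blackwell's (1956) approachability argument, which Chzhen et al. (2021) applied to fairness. Covering a class under a dominating measure comes from smoothed online learning (Haghtalab et al., 2021). There domination is assumed of the data, whereas our learner must enforce its consequences from samples.

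### Limitations

*Computation.* Each edit requires solving a batch problem. This includes auditing $\mathcal H$, which is hard for many classes. Our results are statistical, and we report no experiments.

*Outcome-dependent metrics.* Theorem 3 is nearly optimal only in its number of labels. We do not know whether $O(d/\epsilon^2)$ samples in total suffice, or whether the restriction to $\mathcal T_W$ can be removed at the same label cost.

*Deployment.* The preprocessors are randomized, use group membership, and store training data.

### Extensions

*Overlapping subgroups.* Statistics may depend on the original input. Theorem 1 therefore also covers $\mathbb 1[x\in A]\,h(\tilde x)$ for a class of subgroups $A$.

*Other repair methods.* Proposition 1 does not require optimality, so it gives an out-of-sample version of any batch heuristic.

## Appendix A. Omitted Proofs

We use four standard facts. For the first two, see Boucheron et al. (2013).

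- **(F1)** If a binary class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, then $\alpha_m(\mathcal H)=O(\sqrt{d/m})$. The same holds for $\{|h-h'|:h,h'\in\mathcal H\}$, and for $\{wh:h\in\mathcal H\}$ with any fixed $[0,1]$-valued $w$. The class takes at most $(eN/d)^d$ patterns on $N\ge d$ points.
- **(F2)** If $Z$ depends on $m$ independent variables, and changing one changes $Z$ by at most $1/m$, then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/(8m)}$ for all real $t$.
- **(F3)** With $K$ actions and payoffs in $[-1,1]$, suitably tuned exponential weights has regret at most $\sqrt{2n\log K}$ on every sequence of length $n$ (Cesa-Bianchi and Lugosi, 2006).
- **(F4)** Suppose that $\Phi(a,r)$ is convex in $a$ on a convex set, and concave and continuous in $r$ on a compact convex set. Then $\inf_a\max_r\Phi=\max_r\inf_a\Phi$ (Fan, 1953).

### A.1 Proof of Proposition 1

**Lemma 1.** *Fix a preprocessor $T$. Draw $X_1,\dots,X_m$ independently from $P_0$, and let $\kappa_j=T(\cdot\mid X_j)$. Then $\|\widehat\mu(\kappa)-\mu(T)\|_\infty$ satisfies both bounds in (1).*

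*Proof.* Draw $\tilde X_j\sim\kappa_j$ independently. The pairs $(X_j,\tilde X_j)$ are i.i.d., and $\widehat\mu(\kappa)$ is the conditional mean of their empirical profile given the inputs. Jensen's inequality gives the first bound, and (F2) then gives the second. ∎

Call $s=(I,j)$ a *context* if $I$ is an ordered $(m-1)$-tuple of distinct sample indices and $j\in\{1,\dots,m\}$. Let $T_s(\cdot\mid x)$ be the $j$-th distribution returned by $B$ when $x$ is inserted into $X_I$ at position $j$. Then $T_B=\operatorname{avg}_sT_s$.

Exactly $m$ indices lie outside $I$. Define the holdout profile
$$o(s)=\Big(\frac1m\sum_{i\notin I}g\big(X_i,T_s(\cdot\mid X_i)\big)\Big)_{g\in\mathcal G}.$$
Inserting $i$ into $I$ at position $j$ is a bijection from triples $(I,j,i)$ with $i\notin I$ to pairs $(V,j)$, where $V$ is an ordered $m$-tuple of distinct indices. Under this bijection, $T_s(\cdot\mid X_i)$ is the $j$-th distribution of $B(X_V)$. Therefore $\operatorname{avg}_so(s)=\bar\mu$, and
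$$\mu(T_B)-\bar\mu=\operatorname{avg}_s\big(\mu(T_s)-o(s)\big).$$

Given $X_I$, the kernel $T_s$ is fixed and the other $m$ points are i.i.d. from $P_0$. Hence $\mu(T_s)-o(s)$ has mean zero, and its norm satisfies (1) by Lemma 1. By convexity of the norm and of the exponential, so does $\Delta$. ∎

### A.2 Proof of Theorem 1

Fix any preprocessor $T'$. For each tuple $V$, let $\kappa^V$ be the plan that applies $T'$ to each point of $X_V$. Put
$$\Delta'=\operatorname{avg}_V\|\widehat\mu(\kappa^V)-\mu(T')\|_\infty.$$
By Lemma 1 and convexity, $\Delta'$ satisfies (1). Since $\mathsf M$ is convex and 1-Lipschitz, and $B$ is $\gamma$-optimal,
$$\begin{aligned}
\mathsf M(\mu(T_B))&\le\operatorname{avg}_V\mathsf M\big(\widehat\mu(B(X_V))\big)+\Delta\\
&\le\operatorname{avg}_V\mathsf M\big(\widehat\mu(\kappa^V)\big)+\gamma+\Delta\\
&\le\mathsf M(\mu(T'))+\gamma+\Delta+\Delta'.
\end{aligned}$$
By Cauchy–Schwarz, $\mathbb Ee^{t(\Delta+\Delta')}\le\exp(2t\alpha_m+t^2/(2m))$. Markov's inequality with $t=mu$ gives
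$$\Pr(\Delta+\Delta'>2\alpha_m+u)\le e^{-mu^2/2}.$$
Take $u=\sqrt{2\log(1/\delta)/m}$ and let $\mathsf M(\mu(T'))$ decrease to $\mathsf M^*$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Replace $P_1$ by its empirical distribution. This changes $\mathsf L$ uniformly by at most $\|\widehat P_1-P_1\|_{\mathcal H}$, and so adds at most $2\alpha_n(\mathcal H)$ to the expected excess.

Condition on $\widehat P_1$ and call the modified loss $\mathsf L'$. Let $m=\lceil n/2\rceil$, and let $B$ minimize batch cost plus batch gap to within $\gamma$. By Proposition 1, the expected cost of $T_B$ equals the expected batch cost of $B$. Its expected gap exceeds the expected batch gap by at most $\alpha_m(\mathcal H)$.

By Lemma 1, the plan induced by any $T'$ has expected batch loss at most $\mathsf L'(T')+\alpha_m(\mathcal H)$. Hence
$$\mathbb E\,\mathsf L'(T_B)\le\inf_T\mathsf L'(T)+\gamma+2\alpha_m(\mathcal H).$$
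Adding independent centered terms to a sum cannot decrease its expected norm. Thus $m\alpha_m\le n\alpha_n$, and so $\alpha_m\le2\alpha_n$. Letting $\gamma\to0$ gives the bound $6\alpha_n(\mathcal H)$.

**Lower bound.** Fix points $z_i^+,z_i^-$ for $i=1,\dots,n$. For uniformly random $\sigma\in\{\pm1\}^n$, define
$$Q_\sigma=\frac1n\sum_i\delta_{z_i^{\sigma_i}},\qquad R(z)=\mathbb E\Big\|\frac1n\sum_i\sigma_i(\delta_{z_i^+}-\delta_{z_i^-})\Big\|_{\mathcal H}.$$
Symmetrization with a second sample gives $\sup_zR(z)\ge\alpha_n(\mathcal H)$.

**Lemma 2.** *Suppose that each of $n$ independent observations reveals $(i,\sigma_i)$ with probability $1/(2n)$ for each $i$, and otherwise reveals nothing. Any signed measure $\widehat Q$ computed from them, possibly with randomization, satisfies $\mathbb E\|\widehat Q-Q_\sigma\|_{\mathcal H}\ge R(z)/4$.*

*Proof.* Let $U$ be the set of unrevealed indices, which is independent of $\sigma$. Obtain $\sigma'$ by flipping the signs in $U$. The pairs $(\widehat Q,\sigma)$ and $(\widehat Q,\sigma')$ have the same law, so
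$$2\,\mathbb E\|\widehat Q-Q_\sigma\|_{\mathcal H}\ge\mathbb E\|Q_\sigma-Q_{\sigma'}\|_{\mathcal H}=\mathbb E\Big\|\frac1n\sum_{i\in U}\sigma_i(\delta_{z_i^+}-\delta_{z_i^-})\Big\|_{\mathcal H}.$$
Each index belongs to $U$ with probability $(1-1/(2n))^n\ge1/2$. By Jensen's inequality over $U$, the right side is at least $R(z)/2$. ∎

Tag each input as *frozen* or *free*. Frozen inputs cannot be changed, free inputs can be edited arbitrarily, and $c\equiv0$. Let $P_1=(Q_\sigma+Q_{-\sigma})/2$, which does not depend on $\sigma$. Let half of $P_0$ be frozen with law $Q_\sigma$, and put the other half on a single free input.

A preprocessor that sends the free input to a distribution $q$ has gap
$$\tfrac12\|Q_\sigma-(2P_1-q)\|_{\mathcal H}.$$
This is zero for $q=Q_{-\sigma}$. The minority sample can be simulated from the observations in Lemma 2. Hence every learner has expected gap at least $R(z)/8$ for some $\sigma$. Taking the supremum over $z$ completes the proof. ∎

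### A.4 Proof of Theorem 3

**Step 1: the cover.** By (F1) and (F2), with probability at least $1-2\beta$ the prepared objects satisfy
$$\sup_f|a_f-P_0(\eta f)|\le\beta,\qquad\sup_h\nu|h-h^\circ|\le\beta/W.\tag{3}$$
The values of $\mathsf M$ differ by at most 1, so failure of (3) adds at most $2\beta$ to the final bound. We fix the prepared objects and assume (3). By (F1), $\log k=O(d\log(W/\beta))$.

Define
$$\mu^\circ(T;r)=\mathbb E\,G(X,\tilde X,r(X)),\qquad\Lambda(T)=\sup_hQ_T|h-h^\circ|.$$
For all $T$ and $r$,
$$|\mathsf M(\mu(T;r))-\mathsf M^\circ(\mu^\circ(T;r))|\le\Lambda(T).\tag{4}$$
By (3), $\Lambda(T)\le\beta$ for every $T\in\mathcal T_W$.

For large $C$, (F1) and (F2) give two more properties of $m$:

- The class $\{|h-h^\circ|\}$ has $\alpha_m\le\beta$.
- With probability at least $1-\beta^2$, a batch of $m$ inputs estimates every $P_0(\eta f)$ to within $\beta$.

**Step 2: responding to one direction.** Fix $\theta$ with $\|\theta\|_1\le1$, and let
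$$S(\theta)=\sup_{r\ 4\beta\text{-plausible}}\ \inf_{T'\in\mathcal T_W}\langle\theta,\mu^\circ(T';r)\rangle.$$
We claim that $T=T_{B_\theta}$ satisfies
$$\mathbb E\big[\langle\theta,\mu^\circ(T;\eta)\rangle+\Lambda(T)\big]\le S(\theta)+7\beta.\tag{5}$$

Let $\mathcal L$ be the convex hull of the zero function and the functions
$$\ell(x,y)=\tfrac2\beta\big(\pm(yf(x)-a_f)-2\beta\big),\qquad f\in\mathcal F.$$
Then $\widehat\rho(r)=\sup_{\ell\in\mathcal L}\frac1m\sum_j\ell(x_j,r_j)$. Define the population penalty $\rho(r)=\sup_{\ell\in\mathcal L}\mathbb E\,\ell(X,r(X))$, and let
$$\Phi(T',\ell;r)=\langle\theta,\mu^\circ(T';r)\rangle-\mathbb E\,\ell(X,r(X)).$$
This function is affine in $(T',\ell)\in\mathcal T_W\times\mathcal L$. It is affine and weakly continuous in $r$ on the weakly compact set $\{r\in L^2(P_0):0\le r\le1\}$. By (F4),
$$\inf_{T',\ell}\max_r\Phi=\max_r\Big\{\inf_{T'}\langle\theta,\mu^\circ(T';r)\rangle-\rho(r)\Big\}\le S(\theta).$$
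To see the last inequality, note that $\rho\ge0$, which handles every $4\beta$-plausible $r$. For any other $r$, (3) gives $\sup_f|P_0(rf)-a_f|>3\beta$. Then $\rho(r)>2$, and the expression in braces is below $-1\le S(\theta)$.

Choose $(T',\ell)$ with $\max_r\Phi\le S(\theta)+\beta$. Maximizing pointwise shows that $\max_r\Phi=P_0\varphi$, where
$$\varphi(x)=\max_{y\in\{0,1\}}\big\{\langle\theta,G(x,T'(\cdot\mid x),y)\rangle-\ell(x,y)\big\}.$$
On a random batch, the plan $\kappa'_j=T'(\cdot\mid X_j)$ satisfies
$$J(\kappa')\le\widehat\Lambda(\kappa')+\frac1m\sum_j\varphi(X_j).$$
Lemma 1 gives $\mathbb E\widehat\Lambda(\kappa')\le\Lambda(T')+\beta\le2\beta$. The plan $\kappa$ returned by $B_\theta$ therefore has $\mathbb EJ(\kappa)\le S(\theta)+4\beta$.

Now take $r_j=\eta(X_j)$ in (2). The penalty $\widehat\rho(r)$ is always at most $2/\beta$. By (3) and the choice of $m$, it is zero with probability at least $1-\beta^2$. Hence
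$$\mathbb E\Big[\frac1m\sum_j\langle\theta,G(X_j,\kappa_j,\eta(X_j))\rangle+\widehat\Lambda(\kappa)\Big]\le S(\theta)+6\beta.$$
Proposition 1 applies to statistics that involve the unknown $\eta$. It shows that the first term has the same expectation as $\langle\theta,\mu^\circ(T;\eta)\rangle$. Applied to $\{|h-h^\circ|\}$, it gives $\mathbb E\Lambda(T)\le\mathbb E\widehat\Lambda(\kappa)+\beta$. This proves (5).

**Step 3: the descent.** Choose $n=\Theta(d\log(W/\beta)/\beta^2)$ so that $\sqrt{2\log(2k)/n}\le\beta$. Let $\bar u$ and $\bar v$ be the averages of $u_t$ and $v_t$, and let $\psi(\theta)=\min_v\{\mathsf M^\circ(v)-\langle\theta,v\rangle\}$. By (F3),
$$\|\bar u-\bar v\|_\infty\le\frac1n\sum_t\langle\theta_t,u_t-v_t\rangle+\beta.$$
Since $\mathsf M^\circ$ is convex and 1-Lipschitz,
$$\mathsf M^\circ(\bar u)\le\frac1n\sum_t\mathsf M^\circ(v_t)+\|\bar u-\bar v\|_\infty\le\frac1n\sum_t\big(\langle\theta_t,u_t\rangle+\psi(\theta_t)\big)+\beta.$$

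Condition on the past and on $T_t$. Then $\tilde X_t$ and $Y_t$ are independent given $X_t$. Since $G$ is affine in $y$, the conditional mean of $u_t$ is $\mu^\circ(T_t;\eta)$. Applying Hoeffding's lemma to these martingale differences, and maximizing over the $2k$ signed coordinates, gives
$$\mathbb E\|\bar u-\mu^\circ(\bar T;\eta)\|_\infty\le\sqrt{\log(2k)/(2n)}\le\beta.$$
Combining these bounds with (4) and the convexity of $\Lambda$,
$$\mathbb E\,\mathsf M(\mu(\bar T;\eta))\le\frac1n\sum_t\mathbb E\big[\langle\theta_t,\mu^\circ(T_t;\eta)\rangle+\Lambda(T_t)+\psi(\theta_t)\big]+2\beta.$$
Each $T_t$ uses fresh data, so (5) applies conditionally on the past. The right side is thus at most $\sup_\theta\{S(\theta)+\psi(\theta)\}+9\beta$.

Finally, $\langle\theta,v\rangle+\psi(\theta)\le\mathsf M^\circ(v)$ for every $v$. Together with (4) and $\Lambda\le\beta$ on $\mathcal T_W$, this gives $S(\theta)+\psi(\theta)\le\mathsf M^+_{4\beta}+\beta$. Adding the $2\beta$ from Step 1, the total is at most $\mathsf M^+_{4\beta}+12\beta\le\mathsf M^+_\epsilon+\epsilon$. ∎

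### A.5 Proof of Proposition 2

Suppose that $n$ labeled samples suffice, with $\epsilon\le1/4$. Take points $z_i^\pm$ as in A.3, made distinct by tags, and let $\nu$ be uniform on these $2n$ frozen inputs. Let half of $P_0$ follow $\nu$, with $Y=\mathbb 1[s=\sigma_i]$ at $z_i^s$. Put the other half on one free input with $Y=1$.

Let $\mathcal F$ consist of the indicators of being frozen and of being free. Use the false negative objective $\mathsf M=\sup_h|\mathsf{TP}_h-\frac34\nu h|$.

Let $r$ be $\epsilon$-plausible. The measure $\lambda=(\frac34-\frac r2)\nu$ is nonnegative, and its total mass $|\lambda|$ is within $\epsilon$ of $1/2$. The mass $p$ of positive outcomes at the free input is also within $\epsilon$ of $1/2$. Sending the free input to $\lambda/|\lambda|$ gives an objective of at most $\big|p-|\lambda|\big|\le2\epsilon$. The output law is $\nu/2+\lambda/(2|\lambda|)\le2\nu$. Hence $\mathsf M^+_\epsilon\le2\epsilon$ for $W=2$.

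A learner that sends the free input to $q$ has true objective $\frac14\|Q_\sigma-(3\nu-2q)\|_{\mathcal H}$. Its data can be simulated from the observations in Lemma 2, so $R(z)/16\le3\epsilon$. Taking the supremum over $z$ gives $\alpha_n(\mathcal H)\le48\epsilon$, and therefore $n=\Omega(d/\epsilon^2)$. ∎

### A.6 Proofs of Proposition 3 and Corollary 1

*Proposition 3.* Applying Lemma 1 to a near-optimal preprocessor gives $\mathbb E\widehat{\mathsf M}\le\mathsf M^*+\alpha_m(\mathcal G)$.

For the other direction, take a $\gamma$-optimal $B$. Let $T$ insert its input at a uniform position among $m-1$ fresh draws from $P_0$ and run $B$. The profile of $T$ is the expected batch profile of $B$. Jensen's inequality gives $\mathsf M^*\le\mathsf M(\mu(T))\le\mathbb E\widehat{\mathsf M}+\gamma$, and we let $\gamma\to0$.

Changing one input changes $\widehat{\mathsf M}$ by at most $1/m$, since the rest of a plan can be kept. The deviation bounds follow from (F2). ∎

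*Corollary 1.* Let $\beta=\epsilon/6$. With the stated sample size, $\|\widehat P_1-P_1\|_{\mathcal H}\le\beta$ with probability at least $1-\delta/3$. Condition on such a $\widehat P_1$, and write $\mathsf{gap}'$ for the gap relative to it. For $b\in\mathbb R$, define the objective
$$\mathsf M_b=\max\{\mathsf{cost}-b,\ \mathsf{gap}'-\tau-\beta\}.$$
Let $F(b)$ be its optimal value, and let $\widehat F(b)$ be its batch value on a minority sample. Both functions are continuous and nonincreasing, and tend to infinity as $b\to-\infty$. Since $F(b^*)\le0$, there is $b'<b^*$ with $F(b')=3\beta$.

By Proposition 3 at these two points, $\widehat F(b^*)\le\beta$ and $\widehat F(b')\ge2\beta$ with probability at least $1-\delta/3$. Then $\hat b=\min\{b:\widehat F(b)\le\beta\}$ lies in $(b',b^*]$, so $F(\hat b)\le3\beta$.

Apply Theorem 1 to $\mathsf M_{\hat b}$ with a fresh sample and $\gamma=\beta/2$. With probability at least $1-\delta/3$, the resulting $T$ has objective at most $4\beta$. Therefore $\mathsf{cost}(T)\le b^*+4\beta$ and $\mathsf{gap}(T)\le\tau+6\beta$. ∎
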